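# Per-Parameter Adaptive Memory Can Replace the Learning-Rate Schedule in Smooth Strongly Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive memory methods hold the learning rate $\eta$ of momentum SGD constant and adjust only the coefficient $\beta\in[0,1]$ of the gradient average. We determine how much this can achieve when each parameter has its own coefficient. Consider $L$-smooth, $\mu$-strongly convex losses with initial gap at most $\Delta$ and unbiased gradients of variance at most $\sigma^2$. Given these four constants, a closed-form rule brings the last iterate to expected error $\varepsilon$ in
$$
O\!\left(\Big(\sqrt{L/\mu}+\frac1{\eta\mu}\Big)\log\frac\Delta\varepsilon+\frac{\sigma^2}{\mu\varepsilon}\right)
$$
steps, for every $\eta>0$ and in every dimension. We prove a matching lower bound for $L/\mu\ge9$ and small $\varepsilon$. Once $\eta\ge1/\sqrt{\mu L}$, the bound is the optimal complexity of stochastic first-order optimization, so no learning rate is too large and none needs warm-up or decay. With exact gradients, a variant that knows none of the constants attains the same linear rate after a polylogarithmic number of extra epochs. One coefficient per layer is not enough: for large $\eta$, and layers wider than the number of steps, the rate degrades with $\eta$ even on a quadratic of condition number 3.

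## 1 INTRODUCTION

Momentum SGD moves the parameters along a running average of stochastic gradients $g_t$:
$$
d_{t+1}=\beta_t\odot d_t+(1-\beta_t)\odot g_t,\qquad x_{t+1}=x_t-\eta\, d_{t+1}. \tag{1}
$$
Here $x_t\in\mathbb R^n$, $\beta_t\in[0,1]^n$, $d_0=0$, and $\odot$ is the entrywise product. In ordinary use, all entries of $\beta_t$ equal one constant, and the tuning effort goes into a schedule for $\eta$.

Topollai and Choromanska (2025) reverse these roles. They compute the coefficient from a two-plane model of the loss, either for the whole network or for each layer, and call the result *adaptive memory*. In their experiments it tolerates larger learning rates and can stand in for warm-up. Their guarantees do not explain these effects. The rate is $O(T^{-1/2})$, and the main theorems let both $\eta$ and the cap on $\beta_t$ vanish with the horizon $T$. They list per-parameter coefficients, tuning-free methods and warm-up-free training as future work.

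Behind these proposals lies a precise question. If the learning rate is an arbitrary constant, how well can one optimize by choosing only the coefficients? We answer it for smooth strongly convex losses, with condition number $\kappa=L/\mu$. **We make three contributions.**

**i) Optimal rates at a constant learning rate.** We apply the two-plane step to each parameter, with a new choice of intercept. Given $L,\mu,\sigma,\Delta$, the method needs $O\big((\sqrt\kappa+\frac1{\eta\mu})\log\frac\Delta\varepsilon+\frac{\sigma^2}{\mu\varepsilon}\big)$ steps at every $\eta>0$ (Theorem 3.3). It therefore has neither a stability threshold nor a noise floor. With exact gradients we also treat convex losses with bounded sublevel sets (Theorem 3.4).

**ii) A tuning-free version.** For strongly convex losses and exact gradients, no problem constant is needed. The price is a polylogarithmic term added to $\log(\Delta/\varepsilon)$ (Theorem 3.5). The method uses one gradient per step, evaluates no function values and never rejects a step.

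**iii) Lower bounds.** For $\kappa\ge9$ and small $\varepsilon$, all three terms in i) are necessary at every $\eta$ (Theorem 4.1). If a layer with more than $T$ parameters shares one coefficient, the error after $T\le\sqrt{\eta L}$ steps can be of order $T^{-4}$ or larger, however that coefficient is chosen (Theorem 4.2, for $\eta L\ge3$). On the same problem our method has error $O(e^{-cT})$ for an absolute constant $c>0$.

## 2 RELATED WORK

### 2.1 Momentum Methods

The heavy-ball method (Polyak, 1964) is accelerated on quadratics. On general smooth strongly convex losses, no fixed parameters accelerate it (Goujaud et al., 2025). On smooth convex losses, deterministic predetermined scalar schedules with nonnegative steps and momenta in $[0,1)$ have worst-case error $\Omega(T^{-(1+\sqrt5)/2}/\log T)$ (Ma and Zhang, 2026).

The strongest positive results we know are these. He and Zhang (2026) obtain $O(T^{-3/2})$ with randomized scalar schedules whose momenta may exceed one. Orvieto (2026) halves the error in $O(\kappa^{3/4})$ steps under a Lipschitz Hessian and in $O(\sqrt\kappa\log\kappa)$ steps under analyticity. Dang et al. (2024) obtain accelerated stochastic rates on quadratics. All three tune the learning rate. We allow a coefficient for each parameter but take the learning rate as given.

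Outside the form (1), the optimal complexity $O(\sqrt\kappa\log\frac\Delta\varepsilon+\frac{\sigma^2}{\mu\varepsilon})$ is attained by multistage Nesterov methods with decreasing steps (Ghadimi and Lan, 2013; see Nemirovski and Yudin, 1983, for lower bounds). Our division into epochs follows theirs.

### 2.2 Model-Based Optimization

Proximal steps on simple models of the loss appear in bundle methods (Kiwiel, 1983) and in stochastic optimization (Asi and Duchi, 2019). Schaipp et al. (2023) use such models to set the learning rate. Topollai and Choromanska (2025) use them to set the momentum coefficient, and our basic step is theirs, applied one coordinate at a time.

### 2.3 Adaptive Methods

Several of our ingredients have precedents.

- Reacting to a disagreement between gradient and motion is the idea behind adaptive restart (O'Donoghue and Candès, 2015). Coordinatewise versions appear in Rprop (Riedmiller and Braun, 1993) and cautious optimizers (Liang et al., 2024).
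- Storing the unapplied part of an update is error feedback (Seide et al., 2014).
- Our potential builds on the iterate-averaging view of momentum (Defazio, 2020; Sebbouh et al., 2021). Its time parametrization also appears in He and Zhang (2026).
- Paying for gradient differences with Bregman divergences comes from optimistic acceleration (Joulani et al., 2020).
- Testing guessed constants through the gradient norm follows Nesterov (2013).

The new difficulty is that (1) only lets $d_t$ move toward $g_t$. When $\eta$ is large, this leaves almost no friction, and a parameter that is moving downhill generally cannot be slowed.

## 3 METHOD

### 3.1 A Simple Motivation

Write $u_t=-\eta d_t$ for the velocity, so that $u_t=x_t-x_{t-1}$ for $t\ge1$. With a constant scalar $\beta$, update (1) reads
$$
u_{t+1}=\beta u_t-\eta(1-\beta)g_t .
$$
It may seem that a large $\eta$ can be undone by taking $\beta$ near one. But $1-\beta$ is also the friction. On $f(x)=Lx^2/2$, stability requires $1-\beta<4/(\eta L)$, while the characteristic roots have product $\beta$. The asymptotic time to halve the error is therefore at least of order $\eta L$. Additive noise of variance $\sigma^2$ also leaves a stationary error of at least $\eta\sigma^2/4$ for every stable $\beta$.

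Per-parameter coefficients offer another way to remove energy. Whenever one coordinate moves uphill, its entries of $d_t$ and $g_t$ have opposite signs, so some coefficient stops it exactly. A coordinate that is never stopped travels in one direction, and inside a bounded sublevel set it cannot do so quickly for long.

### 3.2 Two Planes per Parameter

Fix a coordinate with gradient $g$ and momentum $d$. We model the loss by two lines with these slopes, and place their intersection at the displacement $-\eta p$ for a chosen *target* $p$. The proximal step is
$$
\min_{y\in\mathbb R}\ \max\{g y,\ \eta(d-g)p+d y\}+\frac{y^2}{2\eta}. \tag{2}
$$
Its solution is $y=-\eta\operatorname{med}(d,g,p)$, where $\operatorname{med}$ is the median (Supplement A). This is a step of (1) with
$$
\beta=\operatorname{Clip}_{[0,1]}\Big(\frac{p-g}{d-g}\Big). \tag{3}
$$
If $d=g$, the value of $\beta$ is immaterial. Medians of vectors are taken entrywise.

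### 3.3 Braking and Driving

An epoch has two phases. *Braking* uses the target zero and removes old velocity. *Driving* lowers the loss with a slowly increasing effective step. During driving, a vector $m_t$ records the difference between the updates applied and the nominal updates $a_t(d_t-g_t)$. The target is the value of $d_{t+1}$ that would put the method one nominal update ahead, namely $m_{t+1}=a_{t+1}(d_{t+1}-g_t)$.

> **Algorithm 1: one epoch with parameters $(\gamma,N)$, starting at time $s$**
>
> Set $t_0=s+80N+1$ and $t_1=t_0+79N$. For $t_0\le t\le t_1$, set
> $$b_t=80N-(t-t_0),\qquad a_t=\frac{\gamma N^3}{b_t(b_t-1)}.$$
>
> 1. **Brake.** For $s\le t<t_0$:
> $$d_{t+1}=\operatorname{med}(d_t,g_t,0),\qquad x_{t+1}=x_t-\eta d_{t+1}.$$
> 2. Set $m_{t_0}=a_{t_0}(d_{t_0}-g_{t_0-1})$.
> 3. **Drive.** For $t_0\le t<t_1$:
> $$p_t=g_t+\frac{m_t+(\eta b_{t+1}-a_t)(d_t-g_t)}{\eta b_{t+1}+a_{t+1}},$$
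> $$d_{t+1}=\operatorname{med}(d_t,g_t,p_t),\qquad x_{t+1}=x_t-\eta d_{t+1},$$
> $$m_{t+1}=m_t+\eta b_{t+1}(d_t-d_{t+1})-a_t(d_t-g_t).$$

Every step has the form (1) with the same $\eta$. An epoch takes at most $160N$ steps. The overhead is one extra vector and $O(n)$ operations per step.

For an error level $H$ and a radius $r$, we use
$$
\gamma=\min\Big\{\frac1{8L},\ \frac{\eta^2H}{18r^2},\ \frac{H^3}{10^{12}\sigma^4r^2}\Big\},\qquad N=\Big\lceil\frac{76\,r}{\sqrt{\gamma H}}\Big\rceil, \tag{4}
$$
omitting the third entry when $\sigma=0$.

### 3.4 Convergence Guarantees

**Assumption 3.1 (Smoothness).** The function $f:\mathbb R^n\to\mathbb R$ is convex, has an $L$-Lipschitz gradient and has a minimizer $x^*$. The gap $F=f-f(x^*)$ satisfies $F(x_0)\le\Delta$.

**Assumption 3.2 (Bounded variance).** Conditionally on the past, $g_t$ has mean $\nabla f(x_t)$, and $\|g_t-\nabla f(x_t)\|^2$ has mean at most $\sigma^2$.

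Below, $C$ is an absolute constant, $\eta>0$ is arbitrary and $0<\varepsilon\le\Delta/2$. None of the methods is given $\varepsilon$.

**Theorem 3.3 (Strongly convex, stochastic gradients).** *Let Assumptions 3.1 and 3.2 hold, and let $f$ be $\mu$-strongly convex. Run epochs $j=0,1,\dots$ with the parameters (4) for $H_j=4\Delta2^{-j}$ and $r_j^2=2H_j/\mu$. Then $\mathbb EF(x_t)\le\varepsilon$ for all*
$$
t\ge C\left[\Big(\sqrt\kappa+\frac1{\eta\mu}\Big)\log\frac\Delta\varepsilon+\frac{\sigma^2}{\mu\varepsilon}\right].
$$

**Theorem 3.4 (Convex, exact gradients).** *Let Assumption 3.1 hold and let $g_t=\nabla f(x_t)$. Suppose $\|x-x^*\|\le R$ whenever $F(x)\le4\Delta$. Run epochs with the parameters (4) for $H_j=4\Delta2^{-j}$ and $r_j=R$. Then $F(x_t)\le\varepsilon$ for all*
$$
t\ge C\left[\sqrt{\frac{LR^2}\varepsilon}+\frac{R^2}{\eta\varepsilon}\right].
$$

With exact gradients and strong convexity, the parameters (4) do not depend on $j$. We can therefore search for them during the run.

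> **Algorithm 2: tuning-free version**
>
> 1. If $g_0=0$, stay at $x_0$. Otherwise take one step with $\beta_0=0$ and set $\ell=\|g_1-g_0\|/\|x_1-x_0\|$. Write $W_t=\|g_t\|+\ell\|u_t\|$.
> 2. For $k=3,4,\dots$, and for $i=0,\dots,2k$ within each $k$, run the following *trial*.
>    - Let $s$ be the current time, $N=2^k$ and $\gamma=2^{-i}/\ell$.
>    - Run epochs $j=0,1,\dots$ with parameters $(\gamma,N)$.
>    - End the trial as soon as a step of epoch $j$ produces an iterate with $W_t>2^{-j/2}N^3W_s$. The next trial continues from this $(x_t,d_t)$.

**Theorem 3.5 (Tuning-free, exact gradients).** *Let Assumption 3.1 hold, let $f$ be $\mu$-strongly convex and let $g_t=\nabla f(x_t)$. Put $\Lambda=2+\kappa+\eta L+1/(\eta\mu)$. Algorithm 2 satisfies $F(x_t)\le\varepsilon$ for all*
$$
t\ge C\Big(\sqrt\kappa+\frac1{\eta\mu}\Big)\Big(\log\frac\Delta\varepsilon+\log^3\Lambda\Big).
$$

The proofs are in Supplement B. Topollai and Choromanska identify the dependence of $\beta_t$ on the current sample $g_t$ as the main obstacle to a stochastic analysis. We control every term involving $\beta_t$ by an inequality that holds for each realization of the noise. Unbiasedness is used only against vectors that are known before $g_t$ is drawn, so no cap on $\beta_t$ is needed.

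## 4 LOWER BOUNDS

### 4.1 Per-Parameter Coefficients

A *rule* is any procedure, possibly randomized, that chooses $\beta_t\in[0,1]^n$ from the problem constants and $x_0,g_0,\dots,g_t$.

**Theorem 4.1.** *Let $\kappa\ge9$, $\eta>0$, $\sigma\ge0$ and $0<\varepsilon\le\Delta/(64\kappa)^2$. Suppose a rule for (1) guarantees $\mathbb EF(x_T)\le\varepsilon$ on all problems, in all dimensions, that satisfy the assumptions of Theorem 3.3. Then*
$$
T\ge\max\left\{\frac{\sqrt\kappa}{12}\log\frac\Delta\varepsilon,\ \ \frac1{56\,\eta\mu}\log\frac\Delta\varepsilon,\ \ \frac{\sigma^2}{64\,\mu\varepsilon}\right\}.
$$

The first and third terms follow classical arguments. The second is specific to (1). Together they match Theorem 3.3 at every learning rate.

### 4.2 Shared Coefficients

**Theorem 4.2.** *Let $\eta L\ge3$ and $n\ge2$. There are a quadratic on $\mathbb R^n$ with spectrum in $[L/3,L]$ and a point $x_0\neq x^*$ with the following property. For every scalar sequence $\beta_t\in[0,1]$, iteration (1) with exact gradients satisfies*
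$$
F(x_T)\ge\frac{F(x_0)}{1000\,T^4}\exp\Big(-\frac{7T}{\sqrt{\eta L}}\Big)\qquad\text{for all }1\le T<n .
$$

The sequence may be chosen with full knowledge of the problem. The theorem also covers the initialization $d_0=g_0$, which amounts to $\beta_0=0$. For per-layer coefficients, place the quadratic in one layer and start the other layers at their optimum. On the same problem, Theorem 3.3 gives $F(x_T)=O(e^{-cT})F(x_0)$ uniformly over $\eta\ge3/L$.

## 5 DISCUSSION AND FUTURE WORK

On smooth strongly convex problems, per-parameter adaptive memory leaves the learning rate a single role. It imposes a speed limit, which costs order $1/(\eta\mu)$ steps per halving of the error. For $\eta\ge1/\sqrt{\mu L}$, the coefficients alone provide stability, acceleration and optimal noise reduction. Per-layer coefficients cannot do this uniformly in $\eta$.

These are complexity results, and we report no experiments. The constants are large: an epoch in Theorem 3.3 has more than $4\cdot10^4\sqrt\kappa$ steps. The rule stores one more vector than that of Topollai and Choromanska, and it uses the whole interval $[0,1]$. It remains open whether the extra vector can be removed, whether the stochastic method can be made tuning-free, and what holds for non-convex losses.

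---

# Supplement

Throughout, $I(a,b)$ is the closed interval with endpoints $a$ and $b$, in either order.

## A DERIVATION OF THE MEDIAN STEP

The objective (2) is strictly convex, and its two lines meet at $y=-\eta p$. Its subdifferential there is $I(d,g)-p$, so this point is optimal when $p\in I(d,g)$.

If $p>\max(d,g)$, the point $y=-\eta\max(d,g)$ lies to the right of the intersection. The larger slope is active there, so the derivative vanishes. The case $p<\min(d,g)$ is symmetric. In every case $-y/\eta$ is the projection of $p$ onto $I(d,g)$, which is $\operatorname{med}(d,g,p)$. Writing it as $g+\beta(d-g)$ gives (3).

## B PROOFS OF SECTION 3.4

For $t\ge1$, define
$$
B_t=f(x_{t-1})-f(x_t)+\langle\nabla f(x_t),u_t\rangle .
$$
Convexity and smoothness give the standard inequalities $\|\nabla f(x_t)-\nabla f(x_{t-1})\|^2\le2LB_t$ and $\|\nabla f(x)\|^2\le2LF(x)$ (Nesterov, 2004, Theorem 2.1.5).

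Let $\xi_t=g_t-\nabla f(x_t)$. Then $g_t-g_{t-1}$ is the sum of $\xi_t$ and $\nabla f(x_t)-\nabla f(x_{t-1})-\xi_{t-1}$. The second vector is known before $g_t$ is drawn, so
$$
\mathbb E\|g_t-g_{t-1}\|^2\le4L\,\mathbb EB_t+3\sigma^2. \tag{5}
$$
All vectors below have finite second moments, by induction from $\|d_{t+1}\|\le\|d_t\|+\|g_t\|$.

### B.1 Braking

Define the energy
$$
\mathcal E_t(\gamma)=\mathbb E\Big[F(x_t)+\frac{\|u_t\|^2}{8\gamma}\Big].
$$

**Lemma B.1.** *Let $\gamma\le1/(8L)$. In Algorithm 1,*
$$
\mathbb EF(x_t)\le\mathcal E_s(\gamma)+480\gamma N\sigma^2\quad(s\le t<t_0),\qquad 80N\|u_{t_0}\|\le\|x_{t_0-1}-x_s\|.
$$

*Proof.* The median of three numbers lies between any two of them. Hence, during braking,
$$
d_{t+1,i}\in I(0,d_{t,i})\cap I(0,g_{t,i}). \tag{6}
$$
We claim that for $s<t<t_0$ and every $i$,
$$
g_{t,i}u_{t,i}\le2\gamma(g_{t,i}-g_{t-1,i})^2+\frac{u_{t,i}^2-u_{t+1,i}^2}{8\gamma}. \tag{7}
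$$
The right side is nonnegative by (6), so suppose $g_{t,i}u_{t,i}>0$. Then $g_{t,i}$ and $d_{t,i}$ have opposite signs, and $u_{t+1,i}=0$. Also $g_{t-1,i}u_{t,i}\le0$, by (6) at time $t-1$. Thus $g_{t,i}u_{t,i}\le(g_{t,i}-g_{t-1,i})u_{t,i}$, and Young's inequality gives (7).

Let $E_t=\mathbb E[F(x_t)+\|u_{t+1}\|^2/(8\gamma)]$. By (6), $E_s\le\mathcal E_s(\gamma)$. Since $u_t$ is known before $g_t$ is drawn,
$$
\mathbb E[F(x_t)-F(x_{t-1})]=\mathbb E[\langle g_t,u_t\rangle-B_t].
$$
Combining this with (7) and (5) gives
$$
E_t-E_{t-1}\le(8\gamma L-1)\mathbb EB_t+6\gamma\sigma^2\le6\gamma\sigma^2 .
$$
There are at most $80N$ such increments, which proves the first bound.

By (6), each coordinate of $u_{s+1},\dots,u_{t_0}$ has nonincreasing magnitude and never reverses sign. The difference $x_{t_0-1}-x_s$ is the sum of the first $80N$ of these vectors. The second bound therefore holds in each coordinate. ∎

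### B.2 Driving

The next lemma shows that clipping the coefficient costs only a squared distance. That distance will be bounded by a difference of consecutive gradients.

**Lemma B.2.** *Let $\theta\ge5$, $1\le\rho\le\sqrt2$ and $m,v\in\mathbb R$. Set*
$$
\alpha=\operatorname{Clip}_{[0,1]}\Big(\frac{1+\rho-m/v}{\theta+\rho}\Big),\qquad m'=m+(\theta\alpha-1)v,
$$
*with any $\alpha\in[0,1]$ if $v=0$. Then $\rho(1-\alpha)v\in I(0,m')$, and*
$$
\tfrac12v^2-vm+\tfrac14(m'^2-m^2)\le2\operatorname{dist}(v,I(0,m))^2. \tag{8}
$$

*Proof.* The case $v=0$ is immediate. Otherwise divide $m$, $m'$ and $v$ by $v$, so that $v=1$. Let $S$ be the left side of (8).

*Case $m\ge1+\rho$.* Here $\alpha=0$ and $m'=m-1\ge\rho$, which gives the inclusion. Also $S=\frac34-\frac32m<0$.

*Case $m\le1-\theta$.* Here $\alpha=1$, so the inclusion is trivial, and $m'=m+\theta-1\le0$. Thus $m'^2-m^2=(\theta-1)(m+m')\le4m$. Hence $S\le\frac12$, while the distance is $1$.

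*Remaining case.* There is no clipping, so $m'=\rho(1-\alpha)$. This gives the inclusion and $m'^2\le2$. Therefore $S\le1-m-m^2/4$.

- If $m\ge1$, this is negative.
- If $m\le0$, it is at most $2$, and the distance is $1$.
- If $0\le m\le1$, the distance is $1-m$, and $2(1-m)^2-(1-m-m^2/4)=(1-\tfrac32m)^2\ge0$. ∎

For $t_0\le t\le t_1$, define
$$
A_t=\frac{\gamma N^3}{b_t},\qquad \zeta_t=x_{t-1}+b_tu_t,\qquad z_t=\zeta_t-m_t,
$$
$$
\Phi_t=A_tF(x_{t-1})+\tfrac12\|z_t-x^*\|^2+\tfrac14\|m_t\|^2 .
$$
For $t<t_1$ we have $b_{t+1}=b_t-1\ge N$. Consequently
$$
A_{t+1}-A_t=a_t,\qquad A_t=a_tb_{t+1},\qquad a_t\le\gamma N,\qquad a_t^2\le\gamma A_t. \tag{9}
$$

**Lemma B.3.** *Let $\gamma\le\min\{1/(8L),\eta/5\}$ and $N\ge6$. For $t_0\le t<t_1$,*
$$
\mathbb E\Phi_{t+1}\le\mathbb E\Phi_t+a_t\Big(6\gamma N\sigma^2+\frac{\mathbb E\|x_{t-1}-x^*\|^2}{4\eta N}\Big).
$$

*Proof.* Put
$$
v_t=a_t(d_t-g_t),\qquad \theta=\frac{\eta b_{t+1}}{a_t}\ge\frac\eta\gamma\ge5,\qquad \rho=\frac{a_{t+1}}{a_t}=\frac{b_t}{b_t-2}\in\Big[1,\frac75\Big].
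$$
By (3), each coordinate of a driving step is the map of Lemma B.2, with $\alpha=1-\beta_{t,i}$, $v=v_{t,i}$, $m=m_{t,i}$ and $m'=m_{t+1,i}$.

We have the invariant
$$
a_t(d_{t,i}-g_{t-1,i})\in I(0,m_{t,i}).
$$
It holds at $t_0$ by the definition of $m_{t_0}$. At later times it is the inclusion in Lemma B.2, because $a_{t+1}(d_{t+1,i}-g_{t,i})=\rho(1-\alpha)v_{t,i}$. The distance in (8) is therefore at most $a_t|g_{t,i}-g_{t-1,i}|$. Summing over coordinates,
$$
\tfrac12\|v_t\|^2-\langle v_t,m_t\rangle+\tfrac14\big(\|m_{t+1}\|^2-\|m_t\|^2\big)\le2a_t^2\|g_t-g_{t-1}\|^2. \tag{10}
$$

Since $\zeta_t=x_t+b_{t+1}u_t$, we have $\zeta_{t+1}-\zeta_t=\eta b_{t+1}(d_t-d_{t+1})$. Hence $z_{t+1}=z_t+v_t$, and
$$
\tfrac12\|z_{t+1}-x^*\|^2-\tfrac12\|z_t-x^*\|^2=\langle v_t,\zeta_t-x^*\rangle-\langle v_t,m_t\rangle+\tfrac12\|v_t\|^2. \tag{11}
$$
By (9) and convexity,
$$
\begin{aligned}
A_{t+1}F(x_t)-A_tF(x_{t-1})&=a_tF(x_t)+A_t\big(\langle\nabla f(x_t),u_t\rangle-B_t\big)\\
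&\le a_t\langle\nabla f(x_t),\zeta_t-x^*\rangle-A_tB_t .
\end{aligned} \tag{12}
$$
The vector $\zeta_t$ is known before $g_t$ is drawn, so in expectation we may replace $\nabla f(x_t)$ by $g_t$ in the last line. Combining (10)–(12) and using $a_tg_t+v_t=a_td_t$ gives
$$
\mathbb E[\Phi_{t+1}-\Phi_t]\le\mathbb E\big[a_t\langle d_t,\zeta_t-x^*\rangle+2a_t^2\|g_t-g_{t-1}\|^2-A_tB_t\big].
$$
By (5), (9) and $8\gamma L\le1$, the last two terms contribute at most $6a_t^2\sigma^2\le6a_t\gamma N\sigma^2$. For the first term,
$$
\langle d_t,\zeta_t-x^*\rangle=\langle d_t,x_{t-1}-x^*\rangle-\eta b_t\|d_t\|^2\le\frac{\|x_{t-1}-x^*\|^2}{4\eta b_t},
$$
and $b_t\ge N$. ∎

### B.3 One epoch

Call $r$ *valid at level* $H>0$ in either of two cases:

- $f$ is $\mu$-strongly convex and $r^2=2H/\mu$;
- the gradients are exact, and $\{F\le H\}$ lies in the ball of radius $r$ about $x^*$.

In the second case the iterates are deterministic. So in both cases
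$$
\mathbb EF(x_t)\le H\quad\Longrightarrow\quad\mathbb E\|x_t-x^*\|^2\le r^2. \tag{13}
$$
In both cases $Lr^2\ge2H$, because $F(x)\le\frac L2\|x-x^*\|^2$.

**Proposition B.4.** *Let $r$ be valid at level $H$, and suppose*
$$
\gamma\le\min\Big\{\frac1{8L},\frac\eta5\Big\},\quad N\ge6,\quad \gamma N^2\ge\frac{5760\,r^2}H,\quad \eta N\ge\frac{320\,r^2}H,\quad \gamma N\sigma^2\le\frac H{5120}. \tag{14}
$$
*If $\mathcal E_s(\gamma)\le H/4$, then $\mathbb EF(x_t)\le H$ for $s\le t\le t_1$, and $\mathcal E_{t_1}(\gamma/8)\le H/8$.*

*Proof.* Let $Q=A_{t_0}H=\gamma N^2H/80$. The last three conditions in (14) read
$$
r^2\le\frac Q{72},\qquad \gamma N^2\cdot\frac{r^2}{4\eta N}\le\frac Q{16},\qquad \gamma^2N^3\sigma^2\le\frac Q{64}. \tag{15}
$$

*Braking.* Lemma B.1 gives $\mathbb EF(x_t)\le H/2$ for $s\le t<t_0$. It also gives
$$
\|\zeta_{t_0}-x^*\|\le2\|x_{t_0-1}-x^*\|+\|x_s-x^*\|,
$$
so $\mathbb E\|\zeta_{t_0}-x^*\|^2\le9r^2$ by (13). By (6), $\|m_{t_0}\|\le a_{t_0}\|g_{t_0-1}\|$. Using (9) and (15),
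$$
\mathbb E\|m_{t_0}\|^2\le a_{t_0}^2(LH+\sigma^2)\le\frac Q8+\frac Q{64}.
$$
Since $\frac12\|z_{t_0}-x^*\|^2\le\|\zeta_{t_0}-x^*\|^2+\|m_{t_0}\|^2$, we obtain
$$
\mathbb E\Phi_{t_0}\le\frac Q2+\frac Q8+\frac54\cdot\frac{9Q}{64}\le\frac{13}{16}Q .
$$

*Driving.* We show by induction that $\mathbb E\Phi_t\le Q$ for $t_0\le t\le t_1$. Suppose this holds at all times $\tau\in[t_0,t]$, where $t<t_1$. Then $\mathbb EF(x_{\tau-1})\le Q/A_\tau\le H$, so (13) applies to each $x_{\tau-1}$. Sum Lemma B.3 over these times, using $\sum a_\tau\le A_{t_1}=\gamma N^2$ and (15):
$$
\mathbb E\Phi_{t+1}\le\frac{13}{16}Q+\frac6{64}Q+\frac1{16}Q\le Q .
$$
It follows that $\mathbb EF(x_t)\le H$ for all $s\le t<t_1$, and that $\mathbb EF(x_{t_1-1})\le Q/A_{t_1}=H/80$.

*Final state.* Since $b_{t_1}=N$,
$$
Nu_{t_1}=(z_{t_1}-x^*)+m_{t_1}-(x_{t_1-1}-x^*).
$$
The Cauchy–Schwarz inequality with weights $2,4,\frac12$ gives
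$$
N^2\,\mathbb E\|u_{t_1}\|^2\le\tfrac{13}2\,(Q+2r^2)\le7Q .
$$
Thus $\mathbb E\|u_{t_1}\|^2\le7\gamma H/80$. Smoothness and $\|\nabla f\|^2\le2LF$ give $F(x_{t_1})\le2F(x_{t_1-1})+L\|u_{t_1}\|^2$, so $\mathbb EF(x_{t_1})\le3H/80$. Therefore $\mathcal E_{t_1}(\gamma/8)\le3H/80+7H/80=H/8$. ∎

### B.4 Proofs of Theorems 3.3 and 3.4

We first check that the parameters (4) satisfy (14) when $r$ is valid at level $H$.

- Since $Lr^2\ge2H$, we have $r/\sqrt{\gamma H}\ge4$. Hence $304\le N\le77r/\sqrt{\gamma H}$.
- Multiplying the first two entries of the minimum gives $\gamma^2\le\eta^2/288$, so $\gamma\le\eta/5$.
- We have $\gamma N^2\ge76^2r^2/H\ge5760\,r^2/H$.
- The second entry gives $\eta N\ge76\sqrt{18}\,r^2/H\ge320\,r^2/H$.
- The third entry gives $\gamma N\sigma^2\le77\sigma^2r\sqrt{\gamma/H}\le77\cdot10^{-6}H\le H/5120$.

The upper bound on $N$ also shows that
$$
N=O\left(\sqrt{\frac{Lr^2}H}+\frac{r^2}{\eta H}+\frac{\sigma^2r^2}{H^2}\right). \tag{16}
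$$

In both theorems, $r_j$ is valid at level $H_j$, $H_{j+1}=H_j/2$ and $r_{j+1}\le r_j$. Hence $\gamma_{j+1}\ge\gamma_j/8$, and the conclusion of Proposition B.4 for epoch $j$ implies its hypothesis for epoch $j+1$. The hypothesis holds for $j=0$ because $u_0=0$ and $F(x_0)\le H_0/4$. So $\mathbb EF(x_t)\le H_j$ from the start of epoch $j$ onward.

Let $J$ be the first index with $H_J\le\varepsilon$. Then $J=O(\log(\Delta/\varepsilon))$ and $H_{J-1}>\varepsilon$. Epoch $J$ starts by time $160\sum_{j<J}N_j$. By (16), in the two theorems respectively,
$$
N_j=O\Big(\sqrt\kappa+\frac1{\eta\mu}+\frac{\sigma^2}{\mu H_j}\Big),\qquad N_j=O\Big(\sqrt{\frac{LR^2}{H_j}}+\frac{R^2}{\eta H_j}\Big).
$$
The terms containing $H_j$ form geometric series, and summing gives both bounds. ∎

### B.5 Proof of Theorem 3.5

Assume $g_0\ne0$. Smoothness and strong convexity give $\mu\le\ell\le L$. Call $(\gamma,N)$ *good* if
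$$
\gamma\le\bar\gamma:=\min\Big\{\frac1{8L},\frac\eta5\Big\},\qquad \gamma\mu N^2\ge11520,\qquad \eta\mu N\ge640 .
$$
A good pair satisfies (14) for every $H>0$, with $r^2=2H/\mu$.

*A trial with a good pair never ends.* If $W_s=0$, the iterates stay at $x^*$. Otherwise put $H=W_s^2/(\gamma\mu^2)$. Since $F(x_s)\le\|g_s\|^2/(2\mu)$, $\ell\ge\mu$ and $\gamma\mu\le1/8$, we have $\mathcal E_s(\gamma)\le H/4$.

Apply Proposition B.4 at the levels $2^{-j}H$. If $x_t$ is produced in epoch $j$, both $x_t$ and $x_{t-1}$ lie within $r_j=(2^{1-j}H/\mu)^{1/2}$ of $x^*$. Using $\kappa\le1/(8\gamma\mu)$,
$$
W_t\le3Lr_j=3\sqrt2\,\kappa(\gamma\mu)^{-1/2}2^{-j/2}W_s\le(\gamma\mu)^{-3/2}2^{-j/2}W_s\le2^{-j/2}N^3W_s .
$$

*A good pair occurs in the list.* Since $\bar\gamma\le1/\ell$, some $i\ge0$ has $\gamma=2^{-i}/\ell\in(\bar\gamma/2,\bar\gamma]$. Let $N_*=2^{k}$ be the least power of two for which $(\gamma,N_*)$ is good. Then $k\ge3$. Also $i\le2k$, because $2^i\le1/(\gamma\mu)\le N_*^2$. Moreover,
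$$
N_*=O\Big(\sqrt\kappa+\frac1{\eta\mu}\Big).
$$
So at most $M=O(\log^2\Lambda)$ trials are ever started, and all have $N\le N_*$.

*Failed trials cost little.* Every step of (1) satisfies $\|u_{t+1}\|\le\|u_t\|+\eta\|g_t\|$ and $\|g_{t+1}\|\le\|g_t\|+L\|u_{t+1}\|$. Hence $W_{t+1}\le2\Lambda W_t$.

Let $x_t$ be produced in epoch $j$ of a trial that started at time $s$. Its predecessor either is $x_s$ or passed the test in epoch $j-1$ or $j$. So, whether or not $x_t$ passes,
$$
W_t\le3\Lambda N_*^3\,2^{-j/2}W_s .
$$
Fix $t$. Let $J$ be the sum, over the trials so far, of the index of the last epoch in which that trial took a step. Then $t\le1+160N_*(J+M)$. Multiply the last inequality over the trials, and use $W_1\le2\Lambda\sqrt{2L\Delta}$. This gives
$$
F(x_t)\le\frac{W_t^2}{2\mu}\le4\kappa\Lambda^2(3\Lambda N_*^3)^{2M}\,2^{-J}\Delta=e^{O(\log^3\Lambda)}\,2^{-J}\Delta .
$$
Since $J\ge(t-1)/(160N_*)-M$, the theorem follows. ∎

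## C PROOFS OF SECTION 4

### C.1 Proof of Theorem 4.1

Since $\varepsilon<\Delta$, we have $T\ge1$. For the first two terms we use exact gradients and a finite version of the chain quadratic of Nesterov (2004):
$$
f(x)=\frac{\mu}{2(1-q)^2}\sum_{i=1}^n\big(x^{(i)}-q\,x^{(i-1)}\big)^2,\qquad x^{(0)}:=1,\quad 0<q<1 .
$$
The shift matrix has norm at most one, so the Hessian has spectrum in $[\mu,\ \mu(1+q)^2/(1-q)^2]$. The minimizer is $x^{(i)}=q^i$. Start at the origin, where $F(x_0)=\mu q^2/(2(1-q)^2)$. Scaling the constant $x^{(0)}$ makes $F(x_0)=\Delta$ without changing the ratios below. These ratios hold for every sequence of coefficients.

*First term.* Take $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $n=T+1$. By induction, $x_t$ and $d_t$ vanish in all coordinates $i>t$. Strong convexity gives $F(x_T)\ge\frac\mu2q^{2T+2}$. For $\kappa\ge9$ we have $1-q\ge1/\sqrt\kappa$ and $\log(1/q)\le3/\sqrt\kappa$. Thus
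$$
\frac{F(x_T)}{F(x_0)}\ge(1-q)^2q^{2T}\ge\frac1\kappa\, e^{-6T/\sqrt\kappa}.
$$
Since $\kappa\le\sqrt{\Delta/\varepsilon}$, the first bound follows.

*Second term.* Take $q=1/2$ and $n=1+\lceil14\eta\mu T/\log2\rceil$. The function is $9\mu$-smooth, hence $L$-smooth, and $F(x_0)=\mu/2$. With the convention $x^{(n+1)}=0$,
$$
|\partial_if(x)|\le\mu\big(5|x^{(i)}|+2|x^{(i-1)}|+2|x^{(i+1)}|\big).
$$
Let $Y_t=\max_{\tau\le t}\max_{0\le i\le n}4^i|x_\tau^{(i)}|$, so that $Y_0=1$. Each coordinate of $d_{t+1}$ is a convex combination of zero and past gradient entries in that coordinate. Therefore
$$
4^i|d_{t+1}^{(i)}|\le\mu\big(5+8+\tfrac12\big)Y_t,\qquad Y_{t+1}\le(1+14\eta\mu)Y_t .
$$
So $Y_T\le2^{n-1}$, and $|x_T^{(n)}|\le2^{-n-1}$. The optimal value of this coordinate is $2^{-n}$. Strong convexity gives
$$
\frac{F(x_T)}{F(x_0)}\ge4^{-n-1}\ge\frac1{64}\,e^{-28\eta\mu T}.
$$
Since $64\le\sqrt{\Delta/\varepsilon}$, the second bound follows.

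*Third term.* Let $\sigma>0$. Take $f_\pm(x)=\frac\mu2(x\mp\delta)^2$ on $\mathbb R$, with $\delta^2=16\varepsilon/\mu$, $x_0=0$ and independent $\mathcal N(0,\sigma^2)$ noise. The initial gap is $8\varepsilon\le\Delta$. The two laws of the first $T$ oracle answers have Kullback–Leibler divergence $32T\mu\varepsilon/\sigma^2$.

If $T\le\sigma^2/(64\mu\varepsilon)$, Pinsker's inequality bounds their total variation distance by $1/2$. Then $\mathbb P_+(x_T\le0)+\mathbb P_-(x_T>0)\ge1/2$. For one of the two functions, $\mathbb EF(x_T)\ge\frac14\cdot8\varepsilon>\varepsilon$, a contradiction. ∎

### C.2 Proof of Theorem 4.2

Let $C_k$ be the Chebyshev polynomials of the first kind, and let $w_1,\dots,w_n$ be the roots of $C_n$. Put $\lambda(w)=\frac L3(2+w)$, and take
$$
f(x)=\frac12\sum_{j=1}^n\lambda(w_j)\,(x^{(j)})^2,\qquad x_0^{(j)}=\lambda(w_j)^{-1/2}.
$$
Fix any scalar sequence $\beta_t\in[0,1]$. Then $x_t^{(j)}=P_t(w_j)x_0^{(j)}$, where the real polynomials $P_t$ and $V_t$ satisfy $P_0=1$, $V_0=0$ and
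$$
V_{t+1}=\beta_tV_t-(1-\beta_t)\eta\lambda P_t,\qquad P_{t+1}=P_t+V_{t+1}.
$$

*Reduction to a complex point.* Write $P_T=\sum_{k\le T}c_kC_k$. Since $T<n$, discrete orthogonality gives
$$
\frac{F(x_T)}{F(x_0)}=\frac1n\sum_jP_T(w_j)^2=c_0^2+\frac12\sum_{k\ge1}c_k^2 .
$$
Let $y=\max\{1/T,\sqrt{3/(\eta L)}\}\le1$. We have $|C_k(2\mathrm iy)|\le(2y+\sqrt{1+4y^2})^k\le e^{2ky}$. By the Cauchy–Schwarz inequality,
$$
|P_T(2\mathrm iy)|^2\le3T\,e^{4Ty}\,\frac{F(x_T)}{F(x_0)}. \tag{17}
$$

*A monotone quantity.* From now on evaluate all polynomials at $2\mathrm iy$. There $\eta\lambda=h(1+\mathrm iy)$, where $h=2\eta L/3$ and $hy^2\ge2$. Put $Z_t=V_t\overline{P_t}$. The recurrence gives
$$
Z_{t+1}=\beta_tZ_t-(1-\beta_t)h(1+\mathrm iy)|P_t|^2+|V_{t+1}|^2 .
$$
Define $J_t=-\operatorname{Im}Z_t$ and $G_t=\operatorname{Re}Z_t+J_t/y$. Both vanish at $t=0$, and
$$
J_{t+1}=\beta_tJ_t+(1-\beta_t)hy|P_t|^2,\qquad G_{t+1}=\beta_tG_t+|V_{t+1}|^2 .
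$$
The second identity gives $G_t\ge|V_t|^2$. On the other hand, $G_t\le\frac2y|V_t||P_t|$. Hence $|V_t|\le\frac2y|P_t|$, and
$$
J_t\le|V_t||P_t|\le\frac2y|P_t|^2\le hy|P_t|^2 .
$$
The first identity now shows that $J_t$ is nondecreasing.

*Conclusion.* Since $P_{t-1}=P_t-V_t$ and $G_t\ge|V_t|^2$, for $1\le t\le T$ we have
$$
|P_{t-1}|^2-|P_t|^2=|V_t|^2-2\operatorname{Re}Z_t\le\frac{2J_t}y\le\frac{2J_T}y\le\frac4{y^2}|P_T|^2 .
$$
Summing gives $1\le(1+4T/y^2)|P_T|^2$, so $|P_T|^2\ge y^2/(5T)$. By (17),
$$
\frac{F(x_T)}{F(x_0)}\ge\frac{y^2}{15T^2}\,e^{-4Ty}\ge\frac{e^{-4}}{15\,T^4}\exp\Big(-\frac{4\sqrt3\,T}{\sqrt{\eta L}}\Big).
$$
Finally, $15e^4<1000$ and $4\sqrt3<7$. ∎
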